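# Convex State Constraints for the Double Integrator: An Averaging Formula and Its Sharp Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum-norm transfer of the double integrator in $\mathbb R^m$ between two given states, when the graph of the output must lie in a closed convex set. We project the two outer legs of the Bézier polygon of the unconstrained solution onto the constraint and average them with a fixed weight. Whenever the problem is feasible, the result is a feasible output whose control has $L^2$ norm at most $8/(3\sqrt3)\approx1.54$ times the minimum, whatever the dimension and the set. For this formula, the constant is the best possible. The formula gives the exact minimum-energy formation of a platoon by any number of cars on one track. Among the closed convex cones with nonempty interior, we determine those for which it solves exactly every transfer from the interior to rest at the vertex.

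**Key Words.** Double integrators, state constraints, convex sets, suboptimal controls, sharp constants, sticky particles.

## 1. Introduction

Let $a=t_0<t_1<\dots<t_n=b$, and let $y_i,s_i\in\mathbb R^m$ be given. This paper is concerned with the problem

$$\min\ \|u\|,\tag{1a}$$
$$\text{s.t.}\quad \ddot x(t)=u(t),\quad x(t_i)=y_i,\quad \dot x(t_i)=s_i,\quad i=0,\dots,n,\tag{1b}$$
$$x(t)\in K(t)\ \text{ for all } t\in[a,b],\qquad u\in L^2([a,b];\mathbb R^m),\tag{1c}$$

where $\|\cdot\|$ is the $L^2$ norm generated by the Euclidean norm $|\cdot|$. Throughout, we assume that $y_i\in K(t_i)$ and that each set
$$\{(t,x):\ t_i\le t\le t_{i+1},\ x\in K(t)\}$$
is closed and convex. No interior trajectory is required. If the problem is feasible, it has a unique optimal control $u^*$, with output $x^*$. We write $\Psi(s,y)$ for the optimal value, with $\Psi=+\infty$ in the infeasible case.

For $m=1$ and a strip with piecewise linear boundaries, (1) is the inner problem in the two-stage method of Dontchev and Kolmanovsky (Ref. 1; see also Ref. 2). They proved that each interval contains at most two contact points, computed $x^*$ by going through the possible cases, and then minimized $\Psi$. In their interpretation, the boundaries are two cars with prescribed motions, one on each side of the controlled car. If the neighboring cars are controlled too, the output becomes a vector and the cases multiply. For a general convex set, no list of cases is available. We ask whether a single formula can replace the case analysis, and at what price.

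Problem (1) splits over the intervals. After an affine change of time, each piece takes the form

$$\min\ \|u\|,\quad\text{s.t.}\quad \ddot x=u,\quad x(i)=y_i,\ \ \dot x(i)=s_i\ \ (i=0,1),\quad x(t)\in K(t)\ \text{ on }[0,1].\tag{2}$$

On $\Omega=[0,1/3]\cup[2/3,1]$, define
$$B(\sigma)=\begin{cases}y_0+\sigma s_0,&0\le\sigma\le1/3,\\ y_1-(1-\sigma)s_1,&2/3\le\sigma\le1.\end{cases}$$
These two segments, which we call the *legs*, are the outer sides of the Bézier polygon of the cubic $p$ satisfying the boundary conditions. Let $X(\sigma)$ be the point of $K(\sigma)$ nearest to $B(\sigma)$. Our formula is

$$\boxed{\ \bar x(t)=\int_t^1 6\theta(1-\theta)\,X\Big(\frac{t}{3\theta}\Big)\,d\theta+\int_{1-t}^1 6\theta(1-\theta)\,X\Big(1-\frac{1-t}{3\theta}\Big)\,d\theta.\ }\tag{3}$$

Let $\bar u$ be the second derivative of $\bar x$. In Section 2, we show that $\bar u$ is feasible whenever any control is. Our main result, proved in Section 3, is that then
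$$\|u^*\|\le\|\bar u\|\le\frac{8}{3\sqrt3}\,\|u^*\|,$$
and that no smaller constant is valid for (3).

Section 4 treats problems for which $\bar x=x^*$. One of them is to gather any number of cars into a platoon with minimum energy. Before the final time, two neighbors close their gap at exactly three times the instant at which they would collide if all cars coasted and stuck together on impact. In Section 5, we replace $\Psi$, up to a factor less than $2.4$, by an explicit expression in which the slopes $s_i$ are decoupled. Section 6 contains two examples.

Exact solutions of scalar problems go back at least to Ref. 3. Recent analytical solutions concern one vehicle with speed constraints (Ref. 4) and two robots moving from rest to rest under a nonconvex separation constraint (Ref. 5). For convex constraints in higher dimensions, a common device is to require the Bézier control points to be feasible; see, e.g., Ref. 6. For a cubic, this is the special case $X=B$ of (3).

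Constrained interpolants that are optimal up to a constant factor are studied in Whitney extension theory (Refs. 7–8). Those results use supremum norms, and their constants are unspecified and may depend on the dimensions. To our knowledge, formula (3), its sharp bound, and the solution of the platoon problem are new. The classical tools used in the proofs are credited where they occur.

## 2. Feasibility of the Averaged Output

In Sections 2–4, we work with problem (2). Put $\rho=X-B$ and
$$D_0=\int_0^{1/3}\frac{|\rho(\sigma)|^2}{\sigma^4}\,d\sigma,\qquad D_1=\int_0^{1/3}\frac{|\rho(1-\sigma)|^2}{\sigma^4}\,d\sigma .$$

The graph of $K$ contains the segment from $(0,y_0)$ to $(1,y_1)$, so $X$ is well defined and bounded. On each leg, $|\rho|$ is finite, convex, and lower semicontinuous, hence continuous. If $\sigma_k\to\sigma$, every cluster point of $X(\sigma_k)$ is therefore a point of $K(\sigma)$ nearest to $B(\sigma)$. Thus, $X$ is continuous.

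**Theorem 2.1.** Problem (2) is feasible if and only if $D_0+D_1<\infty$. In this case, $\bar x$ is a feasible output and
$$\|\bar u\|^2\le\|\ddot p\|^2+\tfrac43\big(\sqrt{D_0}+\sqrt{D_1}\big)^2,\tag{4}$$
with equality if $D_0D_1=0$.

The proof rests on an isometry. It is a second-order counterpart of the fact that $g\mapsto g-\int_t^1 g(\alpha)\alpha^{-1}d\alpha$ preserves the norm of $L^2[0,1]$ (Ref. 9). All operators below act componentwise on vector functions.

**Lemma 2.1.** For $g\in L^2[0,1]$, let
$$(Sg)(t)=t^2\int_t^1(\alpha-t)\,\alpha^{-2}g(\alpha)\,d\alpha .$$
Then, $Sg\in W^{2,2}[0,1]$, and $Sg$ vanishes together with its derivative at $0$ and $1$. Its second derivative
$$(Tg)(t)=g(t)+\int_t^1(2\alpha-6t)\,\alpha^{-2}g(\alpha)\,d\alpha\tag{5}$$
satisfies $\|Tg\|=\|g\|$.

**Proof.** First, let $g$ vanish near $0$. Put
$$F(t)=\int_t^1\alpha^{-1}g(\alpha)\,d\alpha,\qquad G(t)=t\int_t^1\alpha^{-2}g(\alpha)\,d\alpha,$$
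so that $t\dot F=-g$ and $t\dot G=G-g$. Then,
$$Sg=t^2(F-G),\qquad (Sg)'=t(2F-3G),\qquad (Sg)''=g+2F-6G.$$
This gives the boundary values and (5). Moreover,
$$|g+2F-6G|^2-|g|^2=\frac{d}{dt}\Big[4t\big(|F|^2-3F\cdot G+3|G|^2\big)\Big],$$
and the bracket vanishes at both ends. Hence, $\|Tg\|=\|g\|$.

For general $g$, let $g^{k}$ equal $g$ on $[1/k,1]$ and zero elsewhere. By the first part, $Sg^{k}$ is a Cauchy sequence in $W^{2,2}$. Since $Sg^{k}=Sg$ on $[1/k,1]$, the assertions follow in the limit. $\square$

**Proof of Theorem 2.1.** If $x$ is a feasible output with control $u$, then
$$|\rho(\sigma)|\le|x(\sigma)-B(\sigma)|\le\sigma\int_0^\sigma|u(t)|\,dt,\qquad 0\le\sigma\le1/3.$$
Hardy's inequality gives $D_0<\infty$. In the same way, $D_1<\infty$.

For the converse, write the right-hand side of (3) as $(AX)(t)$, where $A$ is a linear operator acting on functions on $\Omega$. We have
$$\int_t^16\theta(1-\theta)\,d\theta=(1-t)^2(1+2t),\qquad \int_t^16\theta(1-\theta)\frac{t}{3\theta}\,d\theta=t(1-t)^2 .$$
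These are the cubic Hermite basis functions at the left endpoint. By symmetry, $AB=p$ for any boundary data. In particular, $A$ reproduces the functions $1$ and $\sigma$.

Therefore, $(t,\bar x(t))$ is the average of the points $(\sigma,X(\sigma))$ with respect to a probability measure. For $0<t<1$, this measure is carried by
$$(t/3,\,1/3)\cup(2/3,\,(2+t)/3)\tag{6}$$
and has a positive density there. The graph of $K$ is closed and convex, so $\bar x(t)\in K(t)$.

Define
$$g_0(\alpha)=6\alpha^{-2}\rho(\alpha/3),\qquad g_1(\alpha)=6\alpha^{-2}\rho(1-\alpha/3).$$
Then, $\|g_i\|^2=\frac43D_i$. Let $(Rf)(t)=f(1-t)$. The substitutions $\alpha=t/\theta$ and $\alpha=(1-t)/\theta$ give
$$\bar x=p+A\rho=p+Sg_0+RSg_1 .$$
If $D_0+D_1<\infty$, Lemma 2.1 shows that $\bar x$ belongs to $W^{2,2}$ and satisfies the boundary conditions. Integration by parts shows that the range of $T$ is orthogonal to the affine functions, among them $\ddot p$. Hence,
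$$\|\bar u\|^2=\|\ddot p\|^2+\|Tg_0+RTg_1\|^2 .\tag{7}$$
Since $T$ and $R$ are isometries, (4) and the case of equality follow. $\square$

## 3. Accuracy

**Theorem 3.1.** If problem (2) is feasible, then
$$\|\bar u\|^2\le\tfrac{64}{27}\,\|u^*\|^2\tag{8}$$
and
$$\|\ddot p\|^2+\tfrac43(D_0+D_1)\le\tfrac{64}{27}\,\|u^*\|^2 .\tag{9}$$
In neither inequality can the constant be lowered, even for $m=1$.

The correction coming from one leg can by itself exhaust the constant $64/27$. We must show that the cubic and the interaction of the two legs add nothing to it.

Let $\Pi$ be the orthogonal projection of $L^2[0,1]$ onto the affine functions, and let $U=T^*RT$. The operator $U$ is self-adjoint, and $\|U\|\le1$. For $0<\alpha,\beta\le1$, put
$$k_\beta(t)=2\beta^{-2}(\beta-t)_+,\qquad \ell_\beta(\alpha)=k_\alpha(\beta),\qquad (Lw)(\alpha)=\int_0^1\ell_\beta(\alpha)\,w(\beta)\,d\beta .$$
Each $k_\beta$ has integral $1$. By Hardy's inequality, $L$ is bounded on $L^2$.

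**Lemma 3.1.** For $0<\beta<1$, we have $T\ell_\beta=(I-\Pi)k_\beta$ and $U\ell_\beta\ge0$. For every vector function $w\in L^2$,
$$|Lw|\le L|w|,\qquad |ULw|\le UL|w|\qquad\text{a.e.}\tag{10}$$

**Proof.** From (5),
$$(T^*\varphi)(\alpha)=\varphi(\alpha)+\alpha^{-2}\int_0^\alpha(2\alpha-6t)\varphi(t)\,dt .$$
Differentiating, we obtain $(\alpha^2T^*\varphi)''=\alpha^2\varphi''$ in the sense of distributions on $(0,1)$. Thus, the kernel of $T^*$, which contains the affine functions, contains nothing else. Since $T$ is an isometry, $TT^*=I-\Pi$.

If $\varphi(t)=(t-\gamma)_+$ with $0<\gamma<1$, then $\alpha^2T^*\varphi$ vanishes for $\alpha<\gamma$ and has second derivative $\gamma^2\delta_\gamma$. Hence,
$$(T^*\varphi)(\alpha)=\gamma^2\alpha^{-2}(\alpha-\gamma)_+\ge0 .\tag{11}$$
The functions $(\beta-t)_+$ and $(t-\beta)_+$ differ by an affine function. Therefore, (11) gives $T^*k_\beta=\ell_\beta$, and so $T\ell_\beta=(I-\Pi)k_\beta$. It follows that $U\ell_\beta=T^*Rk_\beta$, which is nonnegative by (11) with $\gamma=1-\beta$.

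If $w$ vanishes near $0$, then $Lw=\int w(\beta)\ell_\beta\,d\beta$ and $ULw=\int w(\beta)U\ell_\beta\,d\beta$, the integrals converging in $L^2$. This gives (10) for such $w$. The general case follows by continuity. $\square$

We next introduce a weight. Let
$$\eta(\beta)=\int_0^1k_\beta(t)(1-t)^{-1/2}dt=1+\frac\beta6+\frac{\beta^2}{16}+\cdots .$$
The coefficients of this series are positive, and $\eta(1)=4/3$. Define $\omega=64/27$ on $[1/3,2/3]$ and
$$\omega(\beta/3)=\omega(1-\beta/3)=\tfrac89\sqrt\beta\,\big(4-\eta(\beta)\big),\qquad 0<\beta\le1 .$$

**Lemma 3.2.** Let $u\in L^2$, $w_0(\beta)=|u(\beta/3)|$, and $w_1(\beta)=|u(1-\beta/3)|$. Then,
$$Q(u):=\tfrac19\Big(\|Lw_0\|^2+\|Lw_1\|^2+2\langle Lw_0,ULw_1\rangle\Big)\le\int_0^1\Big(\tfrac{64}{27}-\omega\Big)|u|^2dt .$$

**Proof.** We use Schur's test. By continuity, we may assume that $w_0,w_1$ vanish near $0$. The kernels $\langle\ell_\beta,\ell_\gamma\rangle$ and $\langle\ell_\beta,U\ell_\gamma\rangle$ occurring in $Q$ are symmetric and, by Lemma 3.1, nonnegative. Let $N(\beta,\gamma)$ be their sum. The inequality
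$$2w_i(\beta)w_j(\gamma)\le w_i(\beta)^2\sqrt{\beta/\gamma}+w_j(\gamma)^2\sqrt{\gamma/\beta}$$
yields
$$Q(u)\le\frac19\int_0^1\big(w_0(\beta)^2+w_1(\beta)^2\big)\sqrt\beta\int_0^1N(\beta,\gamma)\,\gamma^{-1/2}d\gamma\,d\beta .\tag{12}$$

The function $k_\gamma+Rk_\gamma$ is symmetric about $1/2$ and has integral $2$. Its image under $\Pi$ is therefore the constant $2$. By Lemma 3.1,
$$N(\beta,\gamma)=\langle T\ell_\beta,(I+R)T\ell_\gamma\rangle=\langle k_\beta,\,k_\gamma+Rk_\gamma\rangle-2 .$$
Direct integration gives
$$\int_0^1k_\gamma(t)\gamma^{-1/2}d\gamma=\tfrac83t^{-1/2}-4+\tfrac43t,\qquad \int_0^1k_\beta(t)\,t^{-1/2}dt=\tfrac83\beta^{-1/2}.$$
Consequently,
$$\sqrt\beta\int_0^1N(\beta,\gamma)\gamma^{-1/2}d\gamma=\tfrac{64}9-\tfrac83\sqrt\beta\,\big(4-\eta(\beta)\big)=3\Big(\tfrac{64}{27}-\omega(\beta/3)\Big).$$
Substituting this into (12) and returning to the variable $t$ proves the lemma. $\square$

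The remainder in Lemma 3.2 is large enough to pay for the cubic.

**Lemma 3.3.** For every $u\in L^2$, we have $\|\Pi u\|^2\le\int_0^1\omega|u|^2dt$.

**Proof.** For $v=\Pi u$, the Cauchy inequality gives
$$\|v\|^4=\langle v,u\rangle^2\le\int_0^1\frac{|v|^2}{\omega}\,dt\int_0^1\omega|u|^2dt .$$
It suffices to show that $\int|v|^2/\omega\le\int|v|^2$ for affine $v$. Since $\omega$ is symmetric about $1/2$, we need only check $v=1$ and $v=1-2t$.

The function
$$\psi=\frac3{4-\eta}=\frac1{1-(\eta-1)/3}$$
has a power series $1+\beta/18+\cdots$ with nonnegative coefficients, and $\psi(1)=9/8$. Hence,
$$\psi(\beta)\le1+\frac{\beta}{18}+\frac{5\beta^2}{72}\le\frac98,\qquad 0\le\beta\le1 .$$
For $v=1$, we obtain
$$\int_0^1\frac{dt}{\omega}=\frac14\int_0^1\beta^{-1/2}\psi\,d\beta+\frac9{64}\le\frac{45}{64}<1 .$$
For $v=1-2t$, we have
$$\int_0^1\frac{(1-2t)^2}{\omega}\,dt=\frac14\int_0^1\Big(1-\frac{2\beta}3\Big)^2\beta^{-1/2}\psi\,d\beta+\frac1{192}.$$
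For $j=0,1,2$, the integrals $\int_0^1(1-2\beta/3)^2\beta^{j-1/2}d\beta$ equal $58/45$, $82/315$, and $334/2835$. The integral on the right is therefore at most
$$\frac{58}{45}+\frac1{18}\cdot\frac{82}{315}+\frac5{72}\cdot\frac{334}{2835}=\frac{26771}{20412}<\frac{21}{16}.$$
Since $21/64+1/192=1/3=\int_0^1(1-2t)^2dt$, the lemma follows. $\square$

**Proof of Theorem 3.1.** Write $x=x^*$ and $u=u^*$. In analogy with $g_0,g_1$, define
$$h_0(\alpha)=6\alpha^{-2}(x-B)(\alpha/3),\qquad h_1(\alpha)=6\alpha^{-2}(x-B)(1-\alpha/3).$$
Taylor's formula gives
$$h_i=\tfrac13Lu_i,\qquad\text{where }u_0(\beta)=u(\beta/3),\quad u_1(\beta)=u(1-\beta/3).\tag{13}$$

Let $r_i=h_i-g_i$. Since $X(\sigma)$ is the projection of $B(\sigma)$ onto a convex set containing $x(\sigma)$, we have $(X-B)\cdot(x-X)\ge0$, that is, $g_i\cdot r_i\ge0$. Thus, pointwise,
$$|g_i|^2+|r_i|^2\le|h_i|^2,\qquad |g_i-r_i|\le|h_i| .\tag{14}$$
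Because $U$ is self-adjoint,
$$2\langle g_0,Ug_1\rangle=\langle g_0-r_0,Uh_1\rangle+\langle g_1-r_1,Uh_0\rangle+2\langle r_0,Ur_1\rangle .$$
The last term is at most $\|r_0\|^2+\|r_1\|^2$. Using (14), and then (13) and (10), we get
$$\begin{aligned}\|Tg_0+RTg_1\|^2&=\|g_0\|^2+\|g_1\|^2+2\langle g_0,Ug_1\rangle\\&\le\|h_0\|^2+\|h_1\|^2+\langle|h_0|,|Uh_1|\rangle+\langle|h_1|,|Uh_0|\rangle\le Q(u).\end{aligned}$$
The cross term of $Q(u)$ is nonnegative, so we also have
$$\tfrac43(D_0+D_1)\le\|h_0\|^2+\|h_1\|^2\le Q(u).$$

Since $x-p$ has zero boundary data, $\ddot p=\Pi u$. Lemmas 3.2 and 3.3 now give
$$\|\ddot p\|^2+Q(u)\le\tfrac{64}{27}\|u\|^2 .$$
In view of (7), this proves (8) and (9).

To prove sharpness, let $\kappa>-1/2$. Define a convex $C^1$ function $f$ by $f(0)=\dot f(0)=0$ and
$$\ddot f(t)=(3t)^\kappa\ \text{ for }t<1/3,\qquad \ddot f(t)=0\ \text{ for }t>1/3 .$$
Take $K(t)=[f(t),\infty)$ and the boundary data of $f$. Since $f$ is feasible,
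$$\|u^*\|^2\le\frac1{3(2\kappa+1)}.$$
Here, $X=f$ on $\Omega$, $g_1=0$, and $g_0(\alpha)=2\alpha^\kappa/[3(\kappa+1)(\kappa+2)]$. The left-hand sides of (8) and (9) are both at least $\|g_0\|^2$, and
$$\frac{\|g_0\|^2}{\|u^*\|^2}\ge\frac4{3(\kappa+1)^2(\kappa+2)^2}\to\frac{64}{27},\qquad\text{as }\kappa\to-\tfrac12 .\qquad\square$$

## 4. Exact Solutions

Consider the constraints
$$K(t)=\{x:\ \nu_j\cdot x\ge e_j(t),\ j=1,\dots,q\},\tag{15a}$$
where the $e_j$ are affine and
$$\nu_1,\dots,\nu_q\ \text{are linearly independent},\qquad \nu_i\cdot\nu_j\le0\ \text{ for }i\ne j.\tag{15b}$$

**Theorem 4.1.** Let problem (2) be feasible, with $K$ as in (15). Suppose that, for some $c\in[0,1]$, all $q$ constraints are active at $X(\sigma)$ whenever
$$\sigma\in(c/3,\,1/3)\cup(2/3,\,(2+c)/3).\tag{16}$$
Then, $\bar x=x^*$.

The hypothesis holds with $c=1$ if the right leg satisfies all constraints as equalities. For $q=1$, it holds if the legs cross the boundary at times $\tau$ and $1-\tau'$, with $\tau,\tau'>0$ and $\tau+\tau'\le1/3$. One then recovers the classical output with a subarc.

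**Proof.** On the left leg, $\rho(\sigma)=\sum_j\lambda_j(\sigma)\nu_j$, where $\lambda(\sigma)$ is the Lagrange multiplier of the projection. Let $\Gamma$ be the Gram matrix of the $\nu_j$, and let $b_j(\sigma)=\nu_j\cdot B(\sigma)-e_j(\sigma)$.

We first recall that $\lambda=\lambda(\sigma)$ is the componentwise least element of
$$\Lambda(\sigma)=\{\lambda'\ge0:\ b(\sigma)+\Gamma\lambda'\ge0\};$$
compare Ref. 10. Indeed, let $\lambda'\in\Lambda(\sigma)$ and $z=(\lambda-\lambda')_+$. If $z_j>0$, constraint $j$ is active, so $(\Gamma(\lambda-\lambda'))_j\le0$. By (15b),
$$0\ge z^T\Gamma(\lambda-\lambda')\ge z^T\Gamma z,$$
and hence $z=0$.

The graph of $\Lambda$ is convex, so each $\lambda_j$ is convex. Since $\lambda_j\ge0$ and $\lambda_j(0)=0$, it is also nondecreasing. The set $\{j:\lambda_j(\sigma)>0\}$ thus changes at most $q$ times. Between changes, $\lambda$ solves a fixed nonsingular linear system with affine right-hand side. Therefore, $\lambda$ is continuous and piecewise linear. It vanishes near $0$, because $D_0<\infty$, and it is affine on $(c/3,1/3)$, by (16). We conclude that
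$$\lambda_j(\sigma)=\sum_kc_{jk}(\sigma-\tau_k)_+,\qquad c_{jk}\ge0,\tag{17}$$
where $0<\tau_k<1/3$ and $\tau_k\le c/3$. If $c_{jk}>0$, then constraint $j$ is active at $X(\sigma)$ for $\tau_k\le\sigma\le1/3$.

For $0<\tau<1/3$, we have
$$\int_t^16\theta(1-\theta)\Big(\tau-\frac t{3\theta}\Big)_+d\theta=\tau\Big(1-\frac t{3\tau}\Big)_+^3 .\tag{18}$$
Also, $(\sigma-\tau)_+-(\tau-\sigma)_+$ is affine, and $A$ maps functions that are affine on each leg to cubics. Hence, the contribution of the left leg to the distribution $\bar x^{(4)}$ is
$$\sum_{j,k}\frac{2c_{jk}}{9\tau_k^2}\,\nu_j\,\delta_{3\tau_k}.$$

Let $c_{jk}>0$ and $t=3\tau_k\le c$. Constraint $j$ is active at $X(\sigma)$ on the first interval in (6) by what we have shown, and on the second by (16). Since $e_j$ is affine, the constraint is active at $\bar x(t)$.

The right leg is handled by replacing $t$ with $1-t$ and $c$ with $1-c$. Thus, $\bar x^{(4)}$ is a finite sum of atoms, each a nonnegative multiple of the normal of a constraint active at that time. For every feasible output $x$ with control $u$,
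$$\langle\bar u,u-\bar u\rangle=\int(x-\bar x)\cdot\bar x^{(4)}\ge0 .$$
Hence, $\bar u$ is optimal. $\square$

Now, consider $m$ cars on one track, with masses $M_i>0$. After subtraction of fixed safety distances, their positions must satisfy $\xi_1\le\dots\le\xi_m$. The cost is $\sum_iM_i\int_0^1\ddot\xi_i^2\,dt$. In the variables $x_i=\sqrt{M_i}\,\xi_i$, the cost is $\|u\|^2$, and the constraints satisfy (15) with $e_j=0$.

In the *sticky motion*, the cars coast, and cars that meet remain together with their total momentum preserved. It is known that this motion is the projection of the free motion onto the cone of ordered configurations, in the norm weighted by the masses (Ref. 11). In other words, it is the function $X$ on the left leg.

**Corollary 4.1.** Let the cars start from strictly ordered positions with arbitrary velocities. Let a common position and a common velocity be prescribed at $t=1$. Then, $x^*=\bar x$. Two neighbors are in contact at a time $t<1$ if and only if, in the sticky motion, they have collided by the time $t/3$. Moreover,
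$$\|u^*\|^2=\|\ddot p\|^2+\frac89\sum_k\frac{E_k}{\tau_k}(1-3\tau_k)^3,\tag{19}$$
where the $\tau_k$ are the collision times of the sticky motion in $(0,1/3)$, and $E_k$ is the kinetic energy lost at $\tau_k$.

**Proof.** The function $\rho$ vanishes near $0$ and on the right leg. Hence, the problem is feasible, and Theorem 4.1 applies with $c=1$. By (6), a gap of $\bar x(t)$, $0<t<1$, vanishes exactly when the same gap of $X$ vanishes on $(t/3,1/3)$. This proves the statement about contacts.

By (17), $\rho(\sigma)=\sum_k(\sigma-\tau_k)_+v_k$ on the left leg, where $v_k$ is the jump of $\dot X$ at $\tau_k$. This jump is a combination of normals of constraints that stay active after $\tau_k$. It is therefore orthogonal to $\dot X(\sigma)$ for $\tau_k<\sigma<1/3$. It follows that the $v_k$ are mutually orthogonal and that $|v_k|^2=2E_k$. Since
$$\int_\tau^{1/3}\frac{(\sigma-\tau)^2}{\sigma^4}\,d\sigma=\frac{(1-3\tau)^3}{3\tau},$$
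formula (19) is the case of equality in (4). $\square$

For transfers to the vertex of a cone, condition (15b) is also necessary.

**Theorem 4.2.** Let $K(t)\equiv K$ be a closed convex cone with nonempty interior, and let $y_1=s_1=0$. The following are equivalent:

(i) $\bar x=x^*$ for all $y_0\in\operatorname{int}K$ and all $s_0\in\mathbb R^m$;

(ii) $K=\{x:\nu_j\cdot x\ge0,\ j=1,\dots,q\}$, for some $q\ge0$ and some vectors satisfying (15b).

The pointed cones in (ii) are the isotone projection cones of Isac and Németh (Ref. 12).

**Proof.** For the data in (i), $\rho$ vanishes near $0$, and $X=B=0$ on the right leg. Hence, (ii) implies (i), by Theorems 2.1 and 4.1.

Assume (i). We first show that, for all these data,
$$\rho(\sigma)\cdot X(\sigma')=0,\qquad 0<\sigma<\sigma'<1/3.\tag{20}$$
Let $\varphi\ge0$ be smooth with compact support in $(0,1)$. For $z\in K$ and $\epsilon>0$, the output $\bar x+\epsilon\varphi z$ is feasible. By optimality, $z\cdot\bar x^{(4)}$ is a nonnegative distribution. Since $K$ spans $\mathbb R^m$, we can write $\bar x^{(4)}=\zeta(t)\mu$, where $\mu$ is a nonnegative, locally finite measure on $(0,1)$. For $\mu$-almost every $t$, we have $\zeta(t)\cdot z\ge0$ for all $z\in K$.

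The outputs $(1\pm\epsilon\varphi)\bar x$ are also feasible for small $\epsilon$. Hence, $\zeta(t)\cdot\bar x(t)=0$ for $\mu$-almost every $t$. By (6) and the continuity of $X$, for such $t$,
$$\zeta(t)\cdot X(\sigma')=0\qquad\text{for all }\sigma'\in[t/3,1/3].$$
Differentiating (5) twice gives $t^2(Tg)''=(t^2g)''$. Since $g_1=0$,
$$t^2\bar x^{(4)}=6\,\frac{d^2}{dt^2}\big[\rho(t/3)\big].$$
Thus, for fixed $\sigma'$, the function $t\mapsto\rho(t/3)\cdot X(\sigma')$ is affine on $(0,3\sigma')$. It vanishes near $0$, which proves (20).

Next, let $z,z'$ be boundary points at each of which $K$ has a unique supporting hyperplane, with inner unit normals $\nu\ne\nu'$. Suppose that $\nu\cdot\nu'>0$. Choose $\gamma>0$ so large that $v=\gamma\nu'-z'-\nu$ satisfies $\nu\cdot v>0$. The tangent cone of $K$ at $z$ is a half-space with $v$ in its interior, so $z+\epsilon v\in\operatorname{int}K$ for some $\epsilon>0$. Take
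$$y_0=z/\epsilon+v\in\operatorname{int}K,\qquad s_0=z'-\gamma\nu'-4y_0 .$$
Then, $5B(1/5)=z/\epsilon-\nu$ and $4B(1/4)=z'-\gamma\nu'$. Consequently, $\rho(1/5)=\nu/5$ and $X(1/4)=z'/4$. By (20), $\nu\cdot z'=0$. Hence, $\nu$ is a second normal at $z'$, a contradiction.

Thus, distinct normals at such points have nonpositive inner products. They are linearly independent. Indeed, a nontrivial relation among them could be written as an equality of two nonnegative combinations with disjoint sets of indices. The common value has nonpositive square, so it is zero. This is impossible, since each normal has a positive product with an interior point of $K$.

Finally, a closed convex set with nonempty interior is the intersection of its supporting half-spaces at the points where the supporting hyperplane is unique (Ref. 13, Theorem 18.8). This gives (ii). $\square$

## 5. The Finite-Dimensional Problem

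We return to problem (1). Let $\bar u$ now denote the control obtained by applying (3) on every interval. By Theorem 3.1,
$$\Psi(s,y)\le\|\bar u\|\le\frac8{3\sqrt3}\,\Psi(s,y)$$
whenever $\Psi(s,y)$ is finite. With a larger constant, the second stage of the method of Ref. 1 can be simplified as well.

Put $\Delta_i=t_{i+1}-t_i$ and $d_i=(y_{i+1}-y_i)/\Delta_i$. Define
$$F_i^+=\frac{6|s_i-d_i|^2}{\Delta_i}+\frac83\int_0^{\Delta_i/3}\frac{\operatorname{dist}^2\big(y_i+\sigma s_i,\,K(t_i+\sigma)\big)}{\sigma^4}\,d\sigma,$$
$$F_i^-=\frac{6|s_i-d_{i-1}|^2}{\Delta_{i-1}}+\frac83\int_0^{\Delta_{i-1}/3}\frac{\operatorname{dist}^2\big(y_i-\sigma s_i,\,K(t_i-\sigma)\big)}{\sigma^4}\,d\sigma,$$
with $F_0^-=F_n^+=0$. The function
$$\Phi(s,y)=\sum_{i=0}^n(F_i^-+F_i^+)$$
is convex and lower semicontinuous, and its $i$th term involves no slope other than $s_i$.

**Theorem 5.1.** For data with $y_i\in K(t_i)$, the values $\Phi(s,y)$ and $\Psi(s,y)$ are finite simultaneously. When they are finite,
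$$\Psi(s,y)^2\le\|\bar u\|^2\le\Phi(s,y)\le\tfrac{155}{27}\,\Psi(s,y)^2 .$$

**Proof.** All four quantities are sums over the intervals, and their terms scale in the same way under a change of time. It is therefore enough to consider (2). The first assertion follows from Theorem 2.1. With $v_j=s_j-(y_1-y_0)$, $j=0,1$, we have
$$\|\ddot p\|^2=4\big(|v_0|^2+v_0\cdot v_1+|v_1|^2\big),$$
and hence
$$\|\ddot p\|^2\le6\big(|v_0|^2+|v_1|^2\big)\le3\|\ddot p\|^2 .$$
The left inequality and (4) give $\|\bar u\|^2\le\Phi$. The right inequality and (9) give
$$\Phi\le\|\ddot p\|^2+2\Big(\|\ddot p\|^2+\tfrac43(D_0+D_1)\Big)\le\Big(1+\tfrac{128}{27}\Big)\|u^*\|^2 .\qquad\square$$

Suppose that the values $y_i$ and the end slopes are prescribed, and that some choice of the interior slopes is feasible. Each interior slope may then be chosen on its own, as the unique minimizer of $F_i^-+F_i^+$. Formula (3) turns these slopes into a feasible control. Its norm is at most $\sqrt{155/27}<2.4$ times the minimum of $\Psi$ over the interior slopes, for every grid and in every dimension.

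## 6. Examples

**Example 6.1.** Take the classical problem of Ref. 3, in the form
$$K=[0,\infty),\qquad y_0=y_1=\tau>0,\qquad s_0=-1,\qquad s_1=1 .$$
If $\tau\ge1/3$, both legs are feasible, and $\bar x=p=x^*$. If $\tau<1/3$, then (18) gives
$$\bar x(t)=\tau\Big(1-\frac t{3\tau}\Big)_+^3+\tau\Big(1-\frac{1-t}{3\tau}\Big)_+^3 .$$
For $\tau\le1/6$, this output is optimal, by Theorem 4.1 with $c=1/2$. For $\tau=1/4$, it is not. There, $x^*(t)=(t-1/2)^2$ and $\|u^*\|^2=4$, while $\|\bar u\|^2=992/243$. The excess in norm is about one percent.

**Example 6.2.** Three cars of unit mass start at the positions $(0,1,3)$ with velocities $(12,0,-9)$. At $t=1$, they must form a platoon at position $7/3$, moving with velocity $1$.

In the sticky motion, the first two cars collide at $\tau_1=1/12$, and the third joins them at $\tau_2=1/6$. The energy losses are $E_1=36$ and $E_2=75$. By Corollary 4.1, the optimal motion closes the two gaps at $t=1/4$ and $t=1/2$. From (18),
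$$u^*(t)=8(1-4t)_+\,(-6,6,0)+4(1-2t)_+\,(-5,-5,10).$$
Direct integration gives $\|u^*\|^2=784$. This agrees with (19), which reads $572+162+50=784$.
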